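\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Agt}{\mathbb{A}\mathrm{gt}}
\newcommand{\CSR}{\ensuremath{\mathsf{ConStR}}}
\newcommand{\CSRp}{\ensuremath{\mathsf{ConStR}^{+}}}
\newcommand{\Op}[1]{\ensuremath{\mathsf{O}_{#1}}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Rep}{\mathsf{Rep}}
\newcommand{\sel}{\mathsf{sel}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ztwo}{\mathbb{Z}_2}
\newcommand{\cond}[5]{[#2]_{#1}(#4;\langle #3\rangle #5)}
\newcommand{\unc}[3]{[#2\to #3]_{#1}\,}
\newcommand{\defstyle}{\textbf}

\begin{document}

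\title{Between Proactive and Reactive Ability:\\
Conditional Strategic Reasoning with Bounded Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logic \CSR{} of Goranko and Ju distinguishes proactive ability, where a coalition acts without learning the action of another coalition, from reactive ability, where it learns that action in full. We ask what happens in between, when the coalition receives one of $k$ possible messages. We add an operator for each $k$ and determine exactly for which numbers of agents the resulting logic is decidable, over concurrent game models with arbitrary, possibly infinite, action sets. With at most four agents, satisfiability is decidable for the whole language. With five or more it is $\Pi^0_1$-complete. The lower bound needs only one-bit and reactive ability, modal depth one and trivial conditions. For every $k\geq 2$ it also holds with $k$ messages in place of one bit, given at least $5(k-1)$ agents.
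\end{abstract}

\section{Introduction}
\label{sec:intro}

Alice is flying home tonight, and Bob has promised to meet her. She will take some flight that lands before midnight. If all such flights use the same airport, Bob can set off without hearing from her. If she sends him her itinerary, he can meet her wherever she lands. But suppose that all she can do is let his phone ring, or not. That is enough when the flights use two airports, and it is not enough when they use three.

The first two situations are the \emph{proactive} and the \emph{reactive} ability of Goranko and Ju \cite{GJ}. The third lies between them, and so does ability based on any fixed number of bits. In this paper we ask whether reasoning about these intermediate abilities can be automated. The answer depends on the number of agents, and it changes between four and five.

\paragraph{Related work and motivation.}
The logic \CSR{} \cite{GJ} extends Coalition Logic \cite{Pauly} with operators for cooperative, proactive and reactive ability. Each of them carries a \emph{condition}, the goal that the other coalition is assumed to secure. Decidability of \CSR{} is announced without proof in \cite{GJ}; we do not rely on it. Li and Ju \cite{LiJu} axiomatise two fragments based on the cooperative operator. Naumov and Yuan \cite{NY} axiomatise an epistemic version of unconditional reactive ability. In their logic a coalition may learn the moves of only some opponents, but each move is learnt either fully or not at all.

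With trivial conditions, \CSR{} is a fragment of One-Goal Strategy Logic, which is decidable for any number of agents \cite{MMPV}. Another decidable fragment of Strategy Logic allows conjunctions of goals \cite{ABM}. On the other side, First-Order Coalition Logic is undecidable \cite{CGM}, and satisfiability for next-time Strategy Logic with Boolean goals is as hard as second-order arithmetic \cite{Psh}. These two logics can express our operators. They can also compare the outcomes of different action profiles directly, through shared variables, which our language does not provide.

Bounding the information available to a player is not a new idea. Fixing $k$ responses in advance and choosing among them later is called finite adaptability, or $K$-adaptability, in robust optimisation \cite{BC,HKW}. Parikh and V\"a\"an\"anen \cite{PV} study first-order quantifiers whose witnesses depend on finite information about earlier choices. Tabatabaei and Jamroga \cite{TJ} measure information in a strategic logic, as a goal of the agents. A result similar in spirit to our lower bound is Li's undecidability of network coding when some alphabets have fixed size \cite{Li}. We know of no earlier study of satisfiability for coalitional ability under a bound on the information received.

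\paragraph{Our contributions.}
We introduce operators \Op{k} for conditional ability with $k$ possible messages, where \Op{1} is proactive ability, and call the resulting logic \CSRp. Over the game models of \cite{GJ}, whose action sets may be infinite, we prove the following (Theorem~\ref{thm:main}).
\begin{itemize}
\item With five or more agents, satisfiability is undecidable, already for formulae of modal depth one with trivial conditions that use only \Op{2} and reactive ability. The same holds for \Op{k}, $k\geq2$, with at least $5(k-1)$ agents.
\item With at most four agents, satisfiability is decidable for all of \CSRp, with arbitrary conditions, nesting and message bounds.
\end{itemize}
Thus, for trivial conditions, no information and full information together give a decidable logic, and one bit of information destroys decidability.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} recalls game models and \CSR, and Section~\ref{sec:informal} explains the main ideas informally. Section~\ref{sec:logic} defines \CSRp{} and states the main theorem. Its two halves are proved in Sections~\ref{sec:five} and~\ref{sec:four}. Section~\ref{sec:concl} lists open questions.

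\section{Preliminaries}
\label{sec:prelim}

\paragraph{Game forms and game models.}
Let $\Agt=\{1,\dots,n\}$ be the set of agents; its subsets are \defstyle{coalitions}. A \defstyle{game form} over a set $\Omega$ consists of non-empty action sets $\Sigma_a$, for $a\in\Agt$, and an outcome function $o:\prod_a\Sigma_a\to\Omega$. The action sets may be infinite and $o$ need not be onto.

A \defstyle{joint action} of $C$ is an element $\sigma$ of $\Sigma_C=\prod_{a\in C}\Sigma_a$. We put $\dom\sigma=C$ and $|\sigma|=|C|$, and call $\sigma$ a \defstyle{profile} if $C=\Agt$. Joint actions of disjoint coalitions are combined by juxtaposition. The \defstyle{outcome set} $\Out(\sigma)$ consists of the outcomes of all profiles extending $\sigma$, and is never empty. We say that $\sigma$ \defstyle{guarantees} $P\subseteq\Omega$, written $\sigma\rhd P$, if $\Out(\sigma)\subseteq P$.

A \defstyle{game model} $\M$ has a set of states, a valuation of the atomic propositions, and at each state a game form over the set of states. At a given state, $\sigma\rhd\phi$ means that $\sigma$ guarantees the set of states satisfying $\phi$.

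\paragraph{The logic \CSR.}
The logic adds three operators, \Op{c}, \Op{\alpha} and \Op{\beta}, to propositional logic. Their truth conditions at a state are:
\begin{description}
\item[$\langle A\rangle_c(\phi;\langle B\rangle\psi)$:] there are $\sigma_A$ and $\sigma_B$ with $\sigma_A\rhd\phi$ and $\sigma_A\sigma_B\rhd\psi$;
\item[{$\cond{\alpha}{A}{B}{\phi}{\psi}$:}] there is $\sigma_B$ such that $\sigma_A\sigma_B\rhd\psi$ for every $\sigma_A$ with $\sigma_A\rhd\phi$;
\item[{$\cond{\beta}{A}{B}{\phi}{\psi}$:}] for every $\sigma_A$ with $\sigma_A\rhd\phi$ there is $\sigma_B$ such that $\sigma_A\sigma_B\rhd\psi$.
\end{description}
We always take $A$ and $B$ disjoint. Nothing is lost, since in \cite{GJ} one can replace $B$ by $B\setminus A$.

\section{Bounded information: an informal discussion}
\label{sec:informal}

\subsection{Messages and shortlists}

Suppose that Bob will receive one of $k$ messages about Alice's action, under a code agreed beforehand. His plan assigns an action to each message, so it is a \emph{shortlist} of $k$ actions. A suitable code exists exactly when every relevant action of Alice is answered by some action on the shortlist. We can therefore define ability with $k$ messages without adding messages to the models.

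For $k=2$, the code is a Boolean function of the observed actions. If two agents are observed, it is a table of bits with a row for each action of one and a column for each action of the other. The language cannot refer to this table. Still, it can force different tables to agree.

\subsection{Comparing two bits}

Let each of two agents have a shortlist of length two for answering the other, and suppose that their goals are incompatible. Then their two ways of answering can never be simultaneously fulfilled. As in Matching Pennies, one must match exactly where the other mismatches, so each way of answering determines the other. Such fixed-point arguments are familiar from guessing games \cite{Riis}.

Now let the first agent also observe actions $x,y$, and the second $z,y$. Then a bit depending on $(x,y)$ is forced to equal a bit depending on $(z,y)$. This copies information from one pair of actions to an overlapping pair, and it takes five agents: three to play $x,y,z$, and two to compare. With four agents, a profile containing two shortlisted actions has room for only one further pair. The decidability proof is built on that observation.

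\section{The logic of bounded-information ability \CSRp}
\label{sec:logic}

\subsection{Language and formal semantics}

\begin{definition}
The logic \CSRp{} extends \CSR{} with an operator \Op{k} for each integer $k\geq1$. The formula $\cond{k}{A}{B}{\phi}{\psi}$ is true at a state iff $B$ has joint actions $\sigma_B^1,\dots,\sigma_B^k$ there, not necessarily distinct, such that for every $\sigma_A$ with $\sigma_A\rhd\phi$ there is $i\leq k$ with $\sigma_A\sigma_B^i\rhd\psi$. We call $\sigma_B^1,\dots,\sigma_B^k$ a \defstyle{shortlist}.
\end{definition}

Thus \Op{1} is \Op{\alpha}, and each \Op{k} implies \Op{k+1} and \Op{\beta}. A formula is \defstyle{unconditional} if the first argument of each of its modal operators is $\top$. We abbreviate
\[
\unc{*}{A}{B}\psi:=\cond{*}{A}{B}{\top}{\psi}\quad(*=\beta,1,2,\dots),
\qquad
\Box\psi:=\unc{\beta}{\emptyset}{\emptyset}\psi,
\]
and omit braces around coalitions. So $\Box\psi$ says that all outcomes satisfy $\psi$.

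\subsection{Some remarks on expressiveness}

\begin{proposition}
Let $n,k\geq2$. No formula built from \Op{c}, \Op{\beta} and the operators \Op{j} with $j\neq k$ is equivalent to $\unc{k}{1}{2}p$.
\end{proposition}

\begin{proof}
For $m\geq2$, let $\M_m$ have a root where agents $1$ and $2$ choose from $\{1,\dots,m\}$ and all others have one action. Equal choices lead to a state $s_=$ and unequal choices to $s_{\neq}$. These two states have a single profile, which loops, and $p$ holds only at $s_=$. The formula $\unc{j}{1}{2}p$ holds at the root iff $j\geq m$.

Consider an operator whose arguments define $P,Q\subseteq\{s_=,s_{\neq}\}$. For \Op{c} and \Op{\beta}, truth at the root does not depend on $m$, because every choice can be both matched and mismatched. The operator \Op{j} can differ from \Op{\beta} only if one of the agents $1,2$ is in $A$, the other is in $B$, $P$ contains both states, and $Q$ is a singleton. It then holds iff $j\geq2$ when $Q=\{s_{\neq}\}$, and iff $j\geq m$ when $Q=\{s_=\}$. By induction, formulae without \Op{k} do not distinguish $\M_k$ from $\M_{k+1}$.
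\end{proof}

An unconditional \CSR{} operator is a quantifier prefix over the agents' actions followed by a single next-time goal. So the unconditional part of \CSR{} embeds into One-Goal Strategy Logic, and its satisfiability problem is decidable for every $n$ by \cite{MMPV}. (The models there have one common countable action set. This is immaterial: pass to a countable elementary submodel and duplicate actions.)

\subsection{The main theorem}

\begin{theorem}
\label{thm:main}
Fix the number $n$ of agents.
\begin{enumerate}
\item If $n\leq4$, satisfiability for \CSRp{} is decidable.
\item If $n\geq5$, it is $\Pi^0_1$-complete. More precisely, if $k\geq2$ and $n\geq5(k-1)$, it is $\Pi^0_1$-hard for unconditional formulae of modal depth one that use only \Op{k} and \Op{\beta}.
\end{enumerate}
\end{theorem}

All truth conditions are first-order statements about game models. Hence unsatisfiability is recursively enumerable, which gives membership in $\Pi^0_1$.

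Moreover, satisfiability for $n$ agents reduces to satisfiability for $n+1$: add the new agent to every coalition that contains agent $n$. A model of the old formula becomes a model of the new one when the new agent is given a single action. Conversely, one merges agents $n$ and $n+1$ into an agent who chooses pairs. So it suffices to prove decidability for $n=4$ and hardness for $n=5(k-1)$.

\section{Undecidability with five agents}
\label{sec:five}

\subsection{Stack systems}

A \defstyle{stack system} $\mathcal S$ has a finite set of locations, including $q_0$ and $q_h$, a finite alphabet $\Gamma$, and a finite set of rules $(q,i,c,q')$, where $q,q'$ are locations, $i\in\{1,2\}$ and $c\in\Gamma$. A configuration is a triple $(q,w_1,w_2)$ with $w_1,w_2\in\Gamma^*$. The rule $(q,i,c,q')$ joins $(q,w_1,w_2)$, by an undirected edge, to the configuration obtained by changing $q$ to $q'$ and $w_i$ to $w_ic$. We say that $\mathcal S$ \defstyle{halts} if $(q_0,\lambda,\lambda)$ is connected to a configuration with location $q_h$. Here $\lambda$ is the empty word.

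Halting is $\Sigma^0_1$-hard. Indeed, take a deterministic two-stack machine that starts with empty stacks, pushes or pops one letter at each step, and has no instruction at $q_h$. A push is a rule, and a pop is a rule read backwards. Every configuration has at most one next configuration, so the two ends of an edge either both lead to $q_h$ or both do not. Hence the system halts iff the machine reaches $q_h$.

We will represent each location by a table of bits indexed by pairs of actions. This follows the classical encoding of register machines by Krom formulae, due to Aanderaa and B\"orger (see \cite{BGG}). The work lies in obtaining the tables and relating them.

\subsection{The formula}

For a \defstyle{direction} $i\in\{1,2\}$ put $j=3-i$. Whenever a direction is under discussion, $x,y,z$ denote actions of the agents $i,j,3$, respectively. We use the following kinds of conjuncts.
\begin{itemize}
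\item An \defstyle{inner register} is an atom $t$ with the conjunct $\unc{2}{1,2}{3}t$.
\item An \defstyle{outer register} of direction $i$ is an atom $t$ with the conjunct $\unc{2}{3,j}{i}t$.
\item A \defstyle{wire} of direction $i$ is a pair of fresh atoms $r,s$ with the conjuncts
\[
\unc{2}{i,j,5}{4}r,\qquad \unc{2}{3,j,4}{5}s,\qquad \unc{\beta}{j,4,5}{i}\neg r .
\]
\item An atom $p$ is \defstyle{attached} to this wire by the conjunct $\Box\neg(p\land r\land s)$.
\end{itemize}
The formula $\phi_{\mathcal S}$ is the conjunction of the following.
\begin{description}
\item[(F1)] For each location $q$: inner registers $t_q,t_q^1,t_q^2$ and, for each $i$, a wire of direction $i$ with $t_q$ and $t_q^i$ attached.
\item[(F2)] For each $i$ and each $c\in\Gamma$: $\unc{\beta}{i}{3}\ell_{i,c}$ and $\unc{\beta}{3}{i}\ell_i$, where $\ell_{i,c}$ and $\ell_i$ are atoms.
\item[(F3)] For each rule $e=(q,i,c,q')$: an outer register $t_e$ and two wires, all of direction $i$. The first wire has $t_q^i,t_e,\ell_{i,c}$ attached, and the second has $t_{q'}^i,t_e,\ell_i$ attached.
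\item[(F4)] $\unc{2}{1}{3}t^1_{q_h}$.
\item[(F5)] $\unc{\beta}{3}{1}\neg t^1_{q_0}$ and $\neg\unc{\beta}{1}{3}t^1_{q_0}$.
\end{description}

\subsection{Halting systems give unsatisfiable formulae}

Suppose that $\phi_{\mathcal S}$ is true at some state. We index shortlists by $\Ztwo$ and add bits modulo~$2$.

For each inner register $t$, fix a shortlist $\theta_0,\theta_1$ and a \defstyle{table} $T:\Sigma_{\{1,2\}}\to\Ztwo$ such that $x\,y\,\theta_{T(x,y)}\rhd t$ for all $x,y$. Likewise, an outer register has a shortlist of actions of agent $i$ and a table $T(z,y)$. Tables are functions of joint actions, so the order of their arguments is immaterial. They carry the same indices as their registers. For $t^1_{q_h}$ we use the shortlist given by (F4), so that $T^1_{q_h}$ depends only on the action of agent $1$.

\begin{lemma}
\label{lem:wire}
For each wire there are $\Ztwo$-valued functions $X(x,y)$ and $Z(z,y)$ such that:
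\begin{enumerate}
\item if $xyz$ guarantees an attached atom, then $X(x,y)=Z(z,y)$;
\item if $T$ is the table of an attached inner register, then $T(x,y)+X(x,y)$ depends only on $y$;
\item if $T$ is the table of an attached outer register, then $T(z,y)+Z(z,y)$ depends only on $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_0,u_1$ and $v_0,v_1$ be shortlists of agents $4$ and $5$ for the wire. Choose maps $f_{xy},g_{zy}:\Ztwo\to\Ztwo$ with
\[
x\,y\,v_l\,u_{f_{xy}(l)}\rhd r,\qquad z\,y\,u_l\,v_{g_{zy}(l)}\rhd s .
\]
Put $X(x,y)=f_{xy}(0)$ and $Z(z,y)=g_{zy}(0)+1$.

1. Let $xyz\rhd p$, where $p$ is attached. If $g_{zy}(f_{xy}(l))=l$, then the profile $x\,y\,z\,u_{f_{xy}(l)}\,v_l$ guarantees $p\land r\land s$, which is excluded. So $g_{zy}(f_{xy}(l))=l+1$ for both $l$, and both maps are bijections. Therefore $f_{xy}(l)=l+X(x,y)$ and $g_{zy}(l)=l+Z(z,y)+1$. Composing them gives $X(x,y)=Z(z,y)$.

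2. Fix $y$. For each $l$, the third conjunct of the wire gives $x$ with $x\,y\,u_l\,v_0\rhd\neg r$, and hence with $X(x,y)\neq l$. So $X(\cdot,y)$ takes both values. By the first claim,
\[
X(x,y)=Z(\theta_{T(x,y)},y)\quad\text{for all }x .
\]
Thus $l\mapsto Z(\theta_l,y)$ is onto, so it is $l\mapsto l+Z(\theta_0,y)$. This gives $T(x,y)+X(x,y)=Z(\theta_0,y)$.

3. Every wire has an inner register attached, so by the last argument $Z(\cdot,y)$ takes both values. Repeat that argument with the identity $Z(z,y)=X(\theta_{T(z,y)},y)$.
\end{proof}

A wire thus copies a table only up to an unknown function of one argument. We disregard such errors. For $F,F':\Sigma_{\{1,2\}}\to\Ztwo$, write $F\sim F'$ if
\[
F(x_1,x_2)+F'(x_1,x_2)=d_1(x_1)+d_2(x_2)
\]
for some functions $d_1,d_2$. This equivalence relation is preserved when a function of $x_1$ is substituted for $x_1$ and a function of $x_2$ for $x_2$.

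\begin{proposition}
\label{prop:sound}
If $\phi_{\mathcal S}$ is satisfiable, then $\mathcal S$ does not halt.
\end{proposition}

\begin{proof}
By (F1) and Lemma~\ref{lem:wire}, $T_q^1\sim T_q\sim T_q^2$ for all $q$.

For each direction $i$, action $x$ of agent $i$ and letter $c$, use (F2) to choose an action $z_{x,c}$ of agent $3$ with $x\,z_{x,c}\rhd\ell_{i,c}$. Then choose an action $x\cdot c$ of agent $i$ with $(x\cdot c)\,z_{x,c}\rhd\ell_i$. Extend the notation to words by $x\cdot\lambda=x$ and $x\cdot wc=(x\cdot w)\cdot c$.

Let $e=(q,i,c,q')$ be a rule, and let $X,Z$ and $X',Z'$ belong to its two wires. Write $z=z_{x,c}$. By Lemma~\ref{lem:wire}, consecutive members of the sequence
\[
T_q^i(x,y),\ \ X(x,y),\ \ Z(z,y),\ \ T_e(z,y),\ \ Z'(z,y),\ \ X'(x\cdot c,y),\ \ T^i_{q'}(x\cdot c,y)
\]
differ by a function of $y$ alone. Associate with each configuration $(q,w_1,w_2)$ the function
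\[
(x_1,x_2)\mapsto T_q(x_1\cdot w_1,\;x_2\cdot w_2).
\]
It follows that adjacent configurations have $\sim$-equivalent functions.

Suppose that $\mathcal S$ halts. Since $T^1_{q_h}\sim0$, we obtain $T^1_{q_0}\sim0$. Write $t,T$ for $t^1_{q_0},T^1_{q_0}$, let $\theta_0,\theta_1$ be the shortlist, and let $T(x_1,x_2)=d_1(x_1)+d_2(x_2)$. The first conjunct of (F5) gives $x_1$ with $x_1\theta_0\rhd\neg t$. For this action, $T(x_1,\cdot)$ is constantly $1$. So $d_2$ is constant, and $T(x_1,\cdot)$ is constant for \emph{every} $x_1$. If its value is $l$, then $x_1\theta_l\rhd t$. This contradicts the second conjunct of (F5).
\end{proof}

\subsection{Non-halting systems give satisfiable formulae}

\begin{proposition}
\label{prop:complete}
If $\mathcal S$ does not halt, then $\phi_{\mathcal S}$ is satisfiable.
\end{proposition}

\begin{proof}
Let $L=\Gamma^*\cup\{\infty\}$, with $\infty c=\infty$. For $w_1,w_2\in L$, put $F_q(w_1,w_2)=1$ if $(q,w_1,w_2)$ is a configuration connected to $(q_0,\lambda,\lambda)$, and put $F_q(w_1,w_2)=0$ otherwise. Then $F_{q_h}=0$, and every $F_q$ vanishes when an argument is $\infty$.

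As $\phi_{\mathcal S}$ has modal depth one, it suffices to give a game form whose outcomes are valuations. Agents $1$ and $2$ choose pairs $x=(\bar x,\varepsilon(x))\in L\times\Ztwo$. Agent $3$ chooses a triple $z=(\bar z,\varepsilon(z),\eta(z))\in L\times\Ztwo\times\Ztwo$. Agents $4$ and $5$ choose bits $u$ and $v$.

Put $F^1_q(w,w')=F_q(w,w')$ and $F^2_q(w,w')=F_q(w',w)$. For a rule $e=(q,i,c,q')$ we then have
\begin{equation}
\label{eq:inv}
F^i_q(w,w')=F^i_{q'}(wc,w')\qquad\text{for all }w,w'\in L .
\end{equation}
Define tables and shortlists as follows.
\[
\begin{array}{c|l|l}
\text{register}&\text{table}&\theta_l\\ \hline
t_q&T_q(x_1,x_2)=F_q(\bar x_1,\bar x_2)+\varepsilon(x_1)+\varepsilon(x_2)&(\infty,l,1)\\[2pt]
t_q^i&T_q^i(x,y)=F^i_q(\bar x,\bar y)+\varepsilon(x)&(\infty,l,0)\\[2pt]
t_e&T_e(z,y)=F^i_{q'}(\bar z,\bar y)+\varepsilon(z)&(\infty,l)
\end{array}
\]
A register atom is true iff its responding agent plays $\theta_l$, where $l$ is the value of the table. The atom $\ell_{i,c}$ is true iff $\bar z=\bar xc$ and $\varepsilon(z)=\varepsilon(x)$. The atom $\ell_i$ is true iff $\bar z=\bar x$ and $\varepsilon(z)=\varepsilon(x)$. Then the register conjuncts and (F2) hold. So does (F4), because $F_{q_h}=0$.

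For each wire, let $r$ be true iff $u=v+X(x,y)$, and let $s$ be true iff $v=u+Z(z,y)+1$, where:
\[
\begin{array}{l|l|l}
\text{wire}&X(x,y)&Z(z,y)\\ \hline
\text{of location $q$ and direction $i$}&T^i_q(x,y)&\varepsilon(z)+\eta(z)\varepsilon(y)\\[2pt]
\text{first wire of $e$}&T^i_q(x,y)&T_e(z,y)\\[2pt]
\text{second wire of $e$}&T^i_{q'}(x,y)&T_e(z,y)
\end{array}
\]
The first two conjuncts of a wire hold with the shortlist $0,1$. For the third, agent $i$ plays $(\infty,u+v+1)$.

Since $r\land s$ implies $X\neq Z$, the attachment conjuncts hold provided that each attached atom, when true, gives $X=Z$. We check this.
\begin{itemize}
\item If the attached atom $t^i_q$ or $t^i_{q'}$ is true, then $z=(\infty,X(x,y),0)$, so $Z(z,y)=X(x,y)$.
\item If $t_q$ is true, then $z=(\infty,T_q(x,y),1)$, so $Z(z,y)=T_q(x,y)+\varepsilon(y)=T_q^i(x,y)$.
\item If $t_e$ is true, then $x=(\infty,Z(z,y))$, so $X(x,y)=Z(z,y)$.
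\item For $\ell_{i,c}$ use \eqref{eq:inv}. For $\ell_i$ the equality is immediate.
\end{itemize}

It remains to check (F5). Given $z$, the action $(\infty,\varepsilon(z)+1)$ of agent $1$ makes $t^1_{q_0}$ false. For the action $x=(\lambda,0)$ of agent $1$, the value $T^1_{q_0}(x,y)$ is $1$ when $\bar y=\lambda$ and $0$ when $\bar y=\infty$. So no $z$ satisfies $xz\rhd t^1_{q_0}$.
\end{proof}

\subsection{Longer messages}

Propositions~\ref{prop:sound} and~\ref{prop:complete} prove Theorem~\ref{thm:main}(2) for $k=2$. For larger $k$ we let additional agents cancel all but two entries of a shortlist.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2) for $k\geq3$]
Give each agent $b\leq5$ assistants $b_3,\dots,b_k$ and a fresh atom $d_b$. There are now $5(k-1)$ agents. Put $\hat b=\{b,b_3,\dots,b_k\}$ and $\hat A=\bigcup_{b\in A}\hat b$. Change $\phi_{\mathcal S}$ as follows:
\begin{itemize}
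\item replace each $\unc{\beta}{A}{B}\psi$ by $\unc{\beta}{\hat A}{\hat B}\psi$;
\item replace each conjunct $\unc{2}{A}{b}p$ by $\unc{k}{\hat A\cup\{b_3,\dots,b_k\}}{b}(p\land\neg d_b)$;
\item add the conjuncts $\unc{\beta}{b}{b_m}d_b$, for $b\leq5$ and $3\leq m\leq k$.
\end{itemize}

Given a model of the new formula, merge each $\hat b$ into one agent. The \Op{\beta}-conjuncts of $\phi_{\mathcal S}$, including the negated one, then hold. Let $\theta_1,\dots,\theta_k$ be a shortlist for one of the new \Op{k}-conjuncts. For $m\geq3$, choose an action $\mu_m$ of $b_m$ with $\theta_m\mu_m\rhd d_b$. When the assistants play $\mu=\mu_3\cdots\mu_k$, only the entries $\theta_1,\theta_2$ can secure $\neg d_b$. So $\theta_1\mu,\theta_2\mu$ is a shortlist for the original conjunct.

Conversely, take a game form satisfying $\phi_{\mathcal S}$ whose outcomes are valuations. Let $b$ now choose a triple $(\theta,\theta',m)\in\Sigma_b\times\Sigma_b\times\{1,\dots,k\}$, and let each assistant choose from $\{1,\dots,k\}$. This joint action of $\hat b$ counts as $\theta$ if $m$ is the least number chosen by none of the assistants of $b$, and as $\theta'$ otherwise. Make $d_b$ true iff one of them chose $m$.

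Joint actions of $\hat b$ are thereby mapped onto $\Sigma_b$, so the \Op{\beta}-formulae keep their truth values. The added conjuncts hold because an assistant can copy $m$. Finally, the assistants leave at least two numbers unchosen. So an old shortlist $\theta,\theta'$ yields the new shortlist $(\theta,\theta',1),\dots,(\theta,\theta',k)$.
\end{proof}

\begin{corollary}
For $n\geq5$, some satisfiable unconditional formula of modal depth one, using only \Op{2} and \Op{\beta}, is true only at states where some agent has infinitely many actions.
\end{corollary}

\begin{proof}
Otherwise each such satisfiable formula would have a finite model, and a $\Pi^0_1$-hard set would be recursively enumerable.
\end{proof}

\section{Decidability with four agents}
\label{sec:four}

Throughout this section $n=4$, and \Op{\alpha} is written as \Op{1}.

\subsection{Reduction to a single step}

Let $\Omega$ be a finite set. A \defstyle{requirement} is an instance of \Op{c}, \Op{\beta} or \Op{k}, or its negation, with sets $P,Q\subseteq\Omega$ in place of the formulae $\phi,\psi$. A \defstyle{solution} of a set of requirements is a game form over $\Omega$ satisfying them all.

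Call a game form over $\Omega$ \defstyle{term-definable} if its actions are ground terms over some finite signature, and its action sets and the sets $o^{-1}(\omega)$ are first-order definable in the algebra of ground terms. We use Mal'cev's theorem that the first-order theory of this algebra is decidable, uniformly in the finite signature \cite{Malcev}; see also \cite{CL,Maher}.

\begin{proposition}
\label{prop:definable}
With four agents, every finite set of requirements that has a solution has a term-definable solution.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1) from Proposition~\ref{prop:definable}]
Requirements are first-order sentences, so the finite sets without a solution are recursively enumerable. So are those with a solution: enumerate all signatures and defining formulae, and use Mal'cev's theorem to test whether they define a solution. Hence solvability is decidable.

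Now proceed by recursion on the modal depth of a formula $\chi$. Let $\Psi$ be the set of arguments of its outermost modal subformulae. Compute the set $\Omega$ of satisfiable truth assignments to $\Psi$, and identify each member of $\Psi$ with the set of assignments making it true. Then $\chi$ is satisfiable iff some truth assignment to its atoms and outermost modal subformulae makes $\chi$ true and yields a solvable set of requirements over $\Omega$. For one direction, map the outcomes at a state satisfying $\chi$ to their truth assignments. For the other, place a solution at a new root, above disjoint models for the members of $\Omega$.
\end{proof}

The rest of the section proves Proposition~\ref{prop:definable}. Fix a finite set $\Lambda$ of requirements and a solution $\G$, with action sets $\Sigma_a$ and outcome function $o$. When $A$ or $B$ is empty, \Op{k} is equivalent to \Op{\beta}. So we assume $A,B\neq\emptyset$ in all requirements \Op{k} and $\neg\Op{k}$. Let $K\geq1$ bound the numbers $k$ occurring in $\Lambda$.

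We build a term-definable game form $\N$. Each of its joint actions will have a non-empty set of representatives in $\G$, and will guarantee exactly what they all guarantee.

\subsection{The actions}

\paragraph{Names.}
For each requirement \Op{c}, $\neg\Op{\beta}$ or \Op{k} in $\Lambda$, fix witnesses in $\G$: respectively, a joint action $\sigma_A\sigma_B$, a joint action $\sigma_A$, or a shortlist. Give each component of each witness a separate \defstyle{name}, belonging to the agent concerned. For a joint action $\nu$ made of names, $\nu^{\G}$ is the joint action that it denotes. The \defstyle{scope} of a name is $A$ if the name comes from a requirement \Op{k} with $|A|\leq2$. Otherwise its scope is empty.

\paragraph{Response functions.}
For each requirement $\cond{\beta}{A}{B}{P}{Q}$ in $\Lambda$, fix $F:\Sigma_A\to\Sigma_B$ such that $\tau\rhd P$ implies $\tau F(\tau)\rhd Q$. Let $b\in B$, let $\nu$ be a possibly empty joint action of names with $\dom\nu\subseteq A$, and put $D=A\setminus\dom\nu$. These data give a \defstyle{response function}
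\[
f:\Sigma_D\to\Sigma_b,\qquad f(\tau)=F(\tau\nu^{\G})(b).
\]
There are finitely many response functions.

\paragraph{Types.}
View $\G$ as a relational structure with equality and with one sort for each agent. Its relations are the graphs of the response functions and the sets $\{\tau\in\Sigma_C\mid\tau\nu^{\G}\rhd P\}$. Here $C$ is any coalition, $P\subseteq\Omega$, and $\nu$ is a possibly empty joint action of names of agents outside $C$. The signature is finite. The constraints imposed on tuples below will be atomic formulae, and the outcome set of $\tau\nu^{\G}$ is determined by the atomic formulae true of $\tau$.

Write $\tau\equiv_m\tau'$ if the tuples $\tau,\tau'$ satisfy the same formulae of quantifier rank at most $m$. A \defstyle{type} is a class of $\equiv_2$. Fix a finite set $H$ containing exactly one action from each $\equiv_3$-class of single actions.

\paragraph{Scenes.}
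A \defstyle{scene} consists of:
\begin{itemize}
\item a non-empty coalition $E$, a set $P\subseteq\Omega$, and $\tau_E\in\Sigma_E$ with $\tau_E\rhd P$;
\item a list $(\tau^1,W^1),\dots,(\tau^l,W^l)$, with $1\leq l\leq K$, where $\tau^i$ is a joint action in $\G$ of a coalition $D_i$ disjoint from $E$, and $W^i\subseteq D_i\cup E$.
\end{itemize}
Two scenes are \defstyle{similar} if they agree on $E,P,l$ and all $D_i,W^i$, and their tuples $(H,\tau^1,\dots,\tau^l,\tau_E)$ have the same type, with $H$ listed in a fixed order. Choose one scene from each of the finitely many similarity classes.

\paragraph{Terms.}
The signature of $\N$ has three kinds of symbols.
\begin{enumerate}
\item Each name is a constant, and is an action of its agent.
\item Each response function $f:\Sigma_D\to\Sigma_b$ gives symbols $f_p$, with one argument place for each agent in $D$. The index $p$ ranges over the actions in $H$ of the agent in $D$ if $|D|=1$, and otherwise over a finite subset of $\Sigma_D$ meeting every type. A term with root $f_p$ is an action of $b$, with \defstyle{source} $f(p)$.
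\item Each chosen scene $e$ is a symbol. It has, for each $i\leq l$, one argument place for each agent in $D_i$. A term with root $e$ is an action of every $a\in E$, with \defstyle{source} $\tau_E(a)$.
\end{enumerate}
Arguments may be arbitrary terms. An action is always considered together with the agent who plays it. Actions other than names are \defstyle{plain}. For a plain action $x$, let $x^\circ$ be its source, and let $h(x)$ be the member of $H$ with $h(x)\equiv_3x^\circ$. We say that $x$ is an \defstyle{argument} of $y$ if it fills an argument place of the root of $y$ that belongs to the agent of $x$. The height of an action is the height of its term.

\subsection{Representatives}

\paragraph{Pairs.}
Let $x,y$ be plain actions of different agents. They are \defstyle{twins} if they have the same term, whose root is then a scene. The action $y$ is a \defstyle{successor} of $x$ via $f$ if $x$ is the argument of $y=f_p(x)$ and $p=h(x)$. We call $x,y$ \defstyle{adjacent} if they are twins or one is a successor of the other.

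We define a pair $\rho(x,y)$ of actions in $\G$ of the same two agents. The clauses apply with $x$ and $y$ in either order.
\begin{description}
\item[(P1)] If $x,y$ are twins, $\rho(x,y)=(x^\circ,y^\circ)$. If $y$ is a successor of $x$, $\rho(x,y)=(h(x),y^\circ)$.
\item[(P2)] If $x$ is an argument of $y$ and the root of $y$ is a scene, $\rho(x,y)=(h(x),y^\circ)$.
\item[(P3)] If $x$, played by $a$, is an argument of $y$, the root of $y$ is a binary $f_p$, and $p(a)\equiv_2h(x)$, then $\rho(x,y)=(p(a),y^\circ)$.
\item[(P4)] Suppose that $y$ is a successor via $f$ of an action $z$ of a third agent, and that $x,z$ are adjacent with $\rho(x,z)=(x',z')$. Then $\rho(x,y)=(x',f(z'))$.
\item[(P5)] If none of these applies, $\rho(x,y)=(h(x),h(y))$.
\end{description}

The clauses do not conflict. Among (P1)--(P3), the heights and the root of the higher term determine the clause. In (P4), the root of $y$ has a single place, which belongs to a third agent, so $x$ is neither an argument nor a twin of $y$. Also $x$ is not higher than $y$, so $y$ is not an argument of $x$. If (P4) applies in both orders, then $x,y$ have equal height and are successors of the same $z$, via $f'$ and $f$. Both orders then give $(f'(h(z)),f(h(z)))$.

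In every case,
\begin{equation}
\label{eq:unary}
\rho(x,y)=(x',y')\quad\text{implies}\quad x'\equiv_2h(x)\ \text{ and }\ y'\equiv_2h(y).
\end{equation}
For (P4), note that $z'\equiv_3h(z)$ by (P1), whence $f(z')\equiv_2f(h(z))=y^\circ$. We also put $\rho(x)=h(x)$ and let $\rho$ of the empty tuple be empty. So $\rho(\pi)$ is defined for every plain joint action $\pi$ with $|\pi|\leq2$.

\paragraph{Constraints.}
A plain joint action $\pi$ imposes the following \defstyle{constraints} on tuples $\tau\in\Sigma_{\dom\pi}$.
\begin{description}
\item[(C1)] Suppose that $D\cup\{b\}\subseteq\dom\pi$ and $\pi(b)=f_p(\pi|_D)$, where $f:\Sigma_D\to\Sigma_b$. Suppose also that $p=\rho(\pi|_D)$ if $|D|=1$, and that $p\equiv_2\rho(\pi|_D)$ if $|D|=2$. The constraint is $\tau(b)=f(\tau|_D)$. It involves the entries of $\pi$ on $D\cup\{b\}$ and is \defstyle{owned} by $\pi(b)$.
\item[(C2)] Suppose that all agents of $E\subseteq\dom\pi$ play the same term, whose root is a scene with coalition $E$ and set $P$. The constraint is $\tau|_E\rhd P$. It involves, and is owned by, all entries of $\pi$ on $E$.
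\end{description}
Each entry owns at most one constraint. The constraints of a restriction of $\pi$ are those constraints of $\pi$ that involve only the remaining entries.

Call $(\pi,W)$ \defstyle{admissible} if $W\subseteq\dom\pi$, $|W|\leq2$, and $W=\emptyset$ when $|\pi|=4$. For such pairs put
\[
R(\pi,W)=\{\tau\in\Sigma_{\dom\pi}\mid\tau\text{ satisfies the constraints of }\pi\text{, and }\tau|_W\equiv_2\rho(\pi|_W)\}.
\]
This set is a union of types. Note that only one pair has its type prescribed. We never need to realise the types of three overlapping pairs at once.

\begin{lemma}[Amalgamation]
\label{lem:amalg}
If $(\pi,W)$ is admissible, then $R(\pi,W)\neq\emptyset$. If $|\pi|\leq2$, then $\rho(\pi)\in R(\pi,W)$.
\end{lemma}

\begin{proof}
If $W=\emptyset$, choose values in order of increasing height. The owner of a constraint (C1) gets the value prescribed by it, and every other entry gets its source.

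A constraint involving a single entry $x$ holds of $x^\circ$, and so of every action of the same type. If a constraint involves exactly two entries, they are adjacent, and the pair given by (P1) satisfies it. With \eqref{eq:unary}, this proves the claim for $|\pi|\leq2$.

By \eqref{eq:unary}, it remains to treat $\pi=xyz$, where $W$ consists of the agents of $x$ and $y$.

\smallskip\noindent\textbf{Case 1:} \emph{some constraint involves all three entries.}
If it is (C2), it is the only constraint, and the three sources form a member of $R(\pi,W)$ by (P1). Suppose that it is (C1), with owner $f_p(\pi|_D)$, and take the tuple $(p,f(p))$. Since $p\equiv_2\rho(\pi|_D)$, the constraints within $D$ hold. The owner is higher than both other entries, so no further constraint involves it. The type on $W$ is correct: by the condition on $p$ if $W=D$, and by \eqref{eq:unary} and (P3) otherwise.

\smallskip\noindent\textbf{Case 2:} \emph{no constraint involves both $x$ and $z$.}
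Let $(x',y')=\rho(x,y)$. The pair $\rho(y,z)$ satisfies the constraints of $yz$, and its first entry has the type of $y'$. So some pair $(y',z')$ satisfies them too, and $x'y'z'\in R(\pi,W)$. The case with $x$ and $y$ exchanged is symmetric.

\smallskip\noindent\textbf{Case 3:} \emph{one constraint involves exactly $x,z$ and another exactly $y,z$.}
The entry $z$ owns at most one of them. Say it does not own the second. Then $y$ is a successor of $z$, via some $f$, and $x,z$ are adjacent. Let $(x',z')=\rho(x,z)$ and $y'=f(z')$. The tuple $x'y'z'$ satisfies the constraints of $xz$ and the constraint owned by $y$. No other constraint involves $y$, because its root is not a scene and neither $x$ nor $z$ is higher than $y$. Finally, $(x',y')=\rho(x,y)$ by (P4).
\end{proof}

\paragraph{Watched agents.}
Write a joint action of $\N$ as $\sigma=\pi\nu$, where $\pi$ is plain and $\nu$ consists of names. Its set of \defstyle{watched} agents is
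\[
W(\sigma)=
\begin{cases}
\emptyset&\text{if }|\nu|=0,\\
\dom\pi\cap\mathrm{scope}(\nu)&\text{if }|\nu|=1,\\
\dom\pi&\text{if }|\nu|\geq2 .
\end{cases}
\]
Because there are only four agents, $(\pi,W(\sigma))$ is admissible. If $\sigma'$ extends $\sigma$, then $W(\sigma)\subseteq W(\sigma')$. If the added actions are plain, then $W(\sigma)=W(\sigma')\cap\dom\sigma$.

\paragraph{The outcome function.}
For admissible $(\pi,W)$ we select $\sel(\pi,W)\in R(\pi,W)$. Suppose that $\pi=\pi^i\pi_E$ and $W=W^i$, where all agents of $E$ play in $\pi_E$ the term $e(\pi^1,\dots,\pi^l)$, and $E,W^i,\tau^i,\tau_E$ are the data of the scene $e$. This term is determined by $\pi$, being its highest one. Take the least such $i$ and put $\sel(\pi,W)=\tau^i\tau_E$, provided that this tuple is in $R(\pi,W)$. In all other cases let $\sel(\pi,W)$ be a default member, depending only on the set $R(\pi,W)$.

The outcome of a profile $\sigma=\pi\nu$ in $\N$ is $o\big(\sel(\pi,W(\sigma))\,\nu^{\G}\big)$.

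\begin{lemma}
\label{lem:def}
The game form $\N$ is term-definable.
\end{lemma}

\begin{proof}
The signature is finite. The action sets are determined by root symbols, and scenes without argument places make them non-empty. The functions $h$ and $\rho$ take finitely many values. Hence there are finitely many sets $R(\pi,W)$ and finitely many values of $\sel$. Every case distinction made above tests only root symbols of, and equalities between, subterms at a bounded distance from the roots. Such tests are first-order definable.
\end{proof}

The set of \defstyle{representatives} of $\sigma=\pi\nu$ is
\[
\Rep(\sigma)=
\begin{cases}
\{\sel(\pi,W(\sigma))\,\nu^{\G}\}&\text{if $\sigma$ is a profile},\\
\{\tau\nu^{\G}\mid\tau\in R(\pi,W(\sigma))\}&\text{otherwise}.
\end{cases}
\]
It is non-empty by Lemma~\ref{lem:amalg}. Restricting $\sigma$ can only remove constraints and watched agents. So, using \eqref{eq:unary},
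\begin{equation}
\label{eq:restrict}
\tau\in\Rep(\sigma)\quad\text{implies}\quad\tau|_C\in\Rep(\sigma|_C)\qquad\text{for all }C\subseteq\dom\sigma .
\end{equation}

\subsection{Outcome sets}

Let $\sigma^i=\pi^i\nu^i$, for $1\leq i\leq l\leq K$, be joint actions in $\N$ of one coalition $B$, and put $V^i=W(\sigma^i)$. A choice of tuples $\tau^i\in R(\pi^i,V^i)$ is \defstyle{coherent} if:
\begin{enumerate}
\item[(a)] $\tau^i=\tau^j$ whenever $(\pi^i,V^i)=(\pi^j,V^j)$;
\item[(b)] $\tau^i(a)=h(\pi^i(a))$ whenever $V^i=\{a\}$.
\end{enumerate}
To arrange (b) we use the following consequence of the definition of $\equiv_2$.
\begin{quote}
$(*)$\quad If $|\tau|\leq3$ and $\tau(a)\equiv_2x'$, then some $\tau'$ with $\tau'(a)=x'$ satisfies the same atomic formulae as $\tau$.
\end{quote}
By Lemma~\ref{lem:amalg} and $(*)$, a coherent choice always exists.

\begin{lemma}[Extension]
\label{lem:ext}
Let $\tau^1,\dots,\tau^l$ be a coherent choice for $\sigma^1,\dots,\sigma^l$. Let $E$ be non-empty and disjoint from $B$, and let $\tau_E\rhd P$ in $\G$. Then $E$ has a plain joint action $\pi_E$ such that:
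\begin{enumerate}
\item every representative of $\pi_E$ guarantees $P$;
\item for each $i$, some representative of $\sigma^i\pi_E$ has the same outcome set as $\tau^i(\nu^i)^{\G}\tau_E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W^i$ be the set of watched agents of $\sigma^i$ extended by plain actions of $E$. It does not depend on which plain actions are used, and $W^i\cap B=V^i$. The data $E,P,\tau_E$ and $(\tau^i,W^i)_{i\leq l}$ form a scene. Passing to a similar scene preserves membership in the sets $R(\pi^i,V^i)$ and the outcome sets in question. It also preserves coherence, since types record equalities between entries and with members of $H$. So we may assume that this is a chosen scene $e$.

Let every agent of $E$ play $e(\pi^1,\dots,\pi^l)$ in $\pi_E$. The first claim follows from (C2).

This term is higher than all entries of $\pi^i$. So the constraints of $\pi^i\pi_E$ are those of $\pi^i$ together with (C2) for $E$, and $\tau^i\tau_E$ satisfies them. Its type on $W^i$ is correct in each of the three possible cases:
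\begin{itemize}
\item if $W^i=V^i$, because $\tau^i\in R(\pi^i,V^i)$;
\item if $W^i\subseteq E$, because $\tau_E$ consists of the sources of $\pi_E$, using (P1) for a pair;
\item if $W^i=\{a,b\}$ with $V^i=\{a\}$ and $b\in E$, by (b) and (P2).
\end{itemize}
Thus $\tau^i\tau_E\in R(\pi^i\pi_E,W^i)$. If $(\pi^j,W^j)=(\pi^i,W^i)$, then $\tau^j=\tau^i$ by (a). Hence $\sel(\pi^i\pi_E,W^i)=\tau^i\tau_E$. This gives the second claim, whether or not $\sigma^i\pi_E$ is a profile.
\end{proof}

\begin{lemma}
\label{lem:exact}
For every joint action $\sigma$ of $\N$,
\[
\Out_{\N}(\sigma)=\bigcup_{\tau\in\Rep(\sigma)}\Out_{\G}(\tau).
\]
So $\sigma$ guarantees a set in $\N$ iff all its representatives guarantee that set in $\G$.
\end{lemma}

\begin{proof}
For profiles this is the definition. For other $\sigma=\pi\nu$, the inclusion $\subseteq$ follows from \eqref{eq:restrict}. Conversely, let $\tau\in R(\pi,W(\sigma))$, let $E=\Agt\setminus\dom\sigma$, and let $\omega=o(\tau\nu^{\G}\tau_E)$.

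If $W(\sigma)=\{a\}$, then $\nu$ is non-empty, so $|\tau\tau_E|\leq3$. Applying $(*)$ to $\tau\tau_E$, we may assume that $\tau(a)=h(\pi(a))$. This preserves the constraints and the outcome $\omega$. So in all cases we may take $\tau$ to be a coherent choice for $\sigma$. Lemma~\ref{lem:ext}, with $l=1$ and $P=\Omega$, gives a profile $\sigma\pi_E$ whose only representative has outcome $\omega$.
\end{proof}

\subsection{The requirements hold}

\begin{proof}[Proof of Proposition~\ref{prop:definable}]
By Lemma~\ref{lem:def}, it remains to show that $\N$ satisfies each requirement in $\Lambda$. Let its parameters be $A,B,P,Q$. We use Lemma~\ref{lem:exact} and \eqref{eq:restrict} throughout.

\smallskip\noindent\textbf{(Case \Op{c})}
A joint action made of names has its denotation as its only representative. So the names of the witness form a witness in $\N$.

\smallskip\noindent\textbf{(Case $\neg\Op{c}$)}
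If $\sigma_A\rhd P$ and $\sigma_A\sigma_B\rhd Q$ in $\N$, then any representative of $\sigma_A\sigma_B$ violates the requirement in $\G$.

\smallskip\noindent\textbf{(Case \Op{\beta})}
Let $\sigma_A=\pi\nu$ guarantee $P$. For $b\in B$, take the response function $f$ given by this requirement, $\nu$ and $b$. Put $\sigma_B(b)=f_p(\pi)$, with $p$ chosen so that (C1) applies. Every representative of $\sigma_A\sigma_B$ then has the form $\tau F(\tau)$ with $\tau\in\Rep(\sigma_A)$, and so guarantees $Q$.

\smallskip\noindent\textbf{(Case $\neg\Op{\beta}$)}
Let $\nu$ name the witness. Then $\nu\rhd P$ in $\N$. For any $\sigma_B$, a representative of $\nu\sigma_B$ extends $\nu^{\G}$, and hence does not guarantee $Q$.

\smallskip\noindent\textbf{(Case \Op{k})}
Let $\mu^1,\dots,\mu^k$ name the shortlist fixed in $\G$. We show that they form a shortlist in $\N$. Let $\sigma_A=\pi\nu$ guarantee $P$. It is not a profile, since $B\neq\emptyset$.

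Suppose that $|\pi|\leq2$. By Lemma~\ref{lem:amalg}, $\rho(\pi)\nu^{\G}$ represents $\sigma_A$, so it guarantees $P$. Hence $\rho(\pi)\nu^{\G}(\mu^i)^{\G}\rhd Q$ for some $i$. Now $\sigma_A\mu^i$ contains either at least two names, or a single name whose scope is $A=\dom\pi$. In both cases all of $\dom\pi$ is watched. So every representative of $\sigma_A\mu^i$ has the form $\tau\nu^{\G}(\mu^i)^{\G}$ with $\tau\equiv_2\rho(\pi)$, and guarantees $Q$.

Suppose that $|\pi|=3$. Then $\sigma_A=\pi$, and each $\mu^i$ is a single name with empty scope. The tuple $\tau=\sel(\pi,\emptyset)$ represents $\sigma_A$, so it guarantees $P$. For every $i$, the profile $\sigma_A\mu^i$ has outcome $o(\tau(\mu^i)^{\G})$, with this same $\tau$. One of these outcomes lies in $Q$.

\smallskip\noindent\textbf{(Case $\neg\Op{k}$)}
Let $\sigma^i=\pi^i\nu^i$, for $i\leq k$, be joint actions of $B$ in $\N$, and take a coherent choice $\tau^1,\dots,\tau^k$. The requirement holds in $\G$, so there is $\tau_A\rhd P$ such that no $\tau^i(\nu^i)^{\G}\tau_A$ guarantees $Q$. Lemma~\ref{lem:ext}, with $E=A$, gives $\pi_A$ such that $\pi_A\rhd P$ in $\N$ and no $\sigma^i\pi_A$ guarantees $Q$.
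\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Concluding remarks}
\label{sec:concl}

Proactive and reactive ability are the two ends of a scale of abilities, graded by the amount of information received. The logic of the whole scale is decidable exactly when there are at most four agents. Several questions remain open.

\begin{enumerate}
\item Our procedure for four agents combines two enumerations, and we have given no complexity bound for it. What is the complexity of that problem?
\item We have allowed infinite action sets. Does \CSRp{} have the finite model property for four agents? Is satisfiability in finite models undecidable for five?
\item For \CSR{} extended by a single operator \Op{k} with $k\geq3$, the least number of agents giving undecidability lies between $5$ and $5(k-1)$. Does it grow with $k$?
\item The validities of \CSRp{} are recursively enumerable for every $n$. Do they have a transparent modal axiomatisation?
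\end{enumerate}

\end{document}
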